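\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EEE}{\mathbb{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Opt}{\textnormal{\textsc{Opt}}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\Online}{\textnormal{\textsc{Online}}}
\newcommand{\Abort}{\textnormal{\textsc{Abort}}}

\title{A Short Regret Proof for Assortment Optimization\\ under Unknown MultiNomial Logit Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
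We revisit online assortment optimization with limited resources and an unknown MultiNomial Logit (MNL) choice model. Cheung and Simchi-Levi showed that a learn-then-earn policy has regret $\tilde O(T^{2/3})$ over $T$ customers. We give a one-page proof for the same policy, citing only the Azuma--Hoeffding inequality. The proof needs a weaker assumption, and it removes the assortment size from the bound. It also corrects the cost of the learning phase, which the original statement underestimates when that phase is much longer than $T^{2/3}$. The same accounting gives a short proof of their second theorem, on a UCB policy with regret $\tilde O(T^{1/2})$.
\end{abstract}

\section{Introduction}
An online seller chooses which products to display to each customer. She does not know the customers' preferences, and every sale draws on resources that cannot be restocked. A natural plan is to test the products one at a time, fit a choice model, and then sell as if the fitted model were true. This is the policy $\Online(\tau)$ of Cheung and Simchi-Levi \cite{CS17}, whose main theorem bounds its regret under the MNL model.

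Any analysis of this policy has two tasks. Estimation errors must be carried through a linear program, and sales stop at a random time, when a resource runs out. For the first task, \cite{CS17} use strong convexity of the negative log likelihood, a Lipschitz estimate and an auxiliary linear program. For the second, they fix a cutoff period in advance, introduce a simulated sales process, and split its revenue and consumption into seven terms.

In this paper, we replace these devices by two observations. First, the estimator is a clipped sample frequency, so its \emph{relative} error is small, and relative errors pass directly through the MNL formula and the linear program. Second, there is no need to predict when sales stop. If they stop early, then the consumption of some resource \emph{equals} its initial stock, and this equation shows that few periods were lost.

\section{Literature Review and Our Contributions}
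\textbf{Online assortment optimization.} The model and the policy are from \cite{CS17}. Zhang et al.\ \cite{ZYWZ22} adapt the likelihood-based analysis of \cite{CS17} to limited switching. Other policies, with regret of order $\sqrt T$, are analyzed in \cite{SS21,AGP21,MWZ26}; those of \cite{AGP21,MWZ26} are efficient and have leading term $\tilde O(\sqrt{NT})$ for $N$ products. For $\Online(\tau)$ itself, the original proof is the only one we know.

\textbf{Budgeted bandits.} Charging an early stop to the exhausted resource is familiar from primal-dual analyses of bandits with knapsacks \cite{BKS13,AD16}, and Lemma~\ref{lem:account} is a version of that idea without dual variables. Optimistic linear programs, and mixing with a null action to restore feasibility, appear in \cite{AD14,CS17}.

\textbf{Estimating MNL models.} The stability of MNL probabilities under relative errors in the weights is folklore. Our UCB policy estimates each weight by comparing the product with the no-purchase option. We take this ``rank breaking'' from \cite{SG19,SG24}; see \cite{CDLZ26} for a clipped version. Weighting the errors by purchase probabilities follows \cite{AAGZ19,SG24}.

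\textbf{Our contributions.} Our main contribution is the proof in \S\ref{sec:proof} and Appendix~\ref{app:lemmas}. It gives a sharper form of Theorem~4.1 of \cite{CS17}, with one correction that Appendix~\ref{app:discussion} shows to be necessary. Appendix~\ref{app:ucb} reuses Lemma~\ref{lem:account} to prove their Theorem~4.3.

\section{Problem Definition}
There are products $\NNN=\{1,\dots,N\}$, resources $\KKK=\{1,\dots,K\}$ and $T$ periods. Selling product $i$ earns $r(i)\in[0,1]$ and uses $a_k(i)\in\{0,1\}$ units of resource $k$. The index $0$ stands for no purchase, and $r(0)=a_k(0)=0$. The stock of resource $k$ is a positive integer $Tc(k)$, which total consumption may never exceed. We write
\[
c=\min\{1,c(1),\dots,c(K)\}.
\]
The family $\SSS\subseteq 2^{\NNN}$ of allowed assortments contains $\emptyset$, and its largest member has size $B\ge1$. In period $t$, the seller draws $S_t$ from a distribution $y_t$ on $\SSS$ that is determined by the history $\FFF_{t-1}$. The customer's choice $I_t$ equals $i\in S_t$ with probability $\varphi(i,S_t|v^*)$, and equals $0$ otherwise, where
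\[
\varphi(i,S|v)=\frac{v(i)}{1+\sum_{\ell\in S}v(\ell)}.
\]
The vector $v^*\in[1/R,R]^N$ is unknown, while $R\ge1$ is known.

\textbf{Regret Minimization.} For a function $b:\NNN\cup\{0\}\to[0,1]$ with $b(0)=0$, such as $r$ or $a_k$, put
\[
b(S|v)=\sum_{i\in S}b(i)\varphi(i,S|v),\qquad b(y|v)=\sum_{S\in\SSS}y(S)\,b(S|v).
\]
Thus $\EEE[b(I_t)\mid\FFF_{t-1}]=b(y_t|v^*)$. The linear program LP$(v)$ maximizes $r(y|v)$ over distributions $y$ on $\SSS$, subject to $a_k(y|v)\le c(k)$ for all $k$. Let $y^*$ be optimal for LP$(v^*)$, with value $\Opt\in[0,1]$. The regret is
\[
\Reg=T\,\Opt-\sum_{t=1}^T r(I_t).
\]
We fix $\delta\in(0,1)$. The only outside result we use is the following.

\begin{theorem}[Azuma--Hoeffding \cite{H63,A67}]\label{thm:azuma}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration $(\FFF_t)$, let $M=\sum_{t=1}^m(X_t-\EEE[X_t\mid\FFF_{t-1}])$, and let $L>0$. Each of the events $M>\sqrt{mL/2}$ and $M<-\sqrt{mL/2}$ has probability at most $e^{-L}$.
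\end{theorem}

\section{Online policy $\Online(\tau)$}
The policy, recalled in Algorithm~\ref{alg:online}, learns for $\tau$ periods. Its guarantee involves the quantities
\[
\epsilon=4R\sqrt{\frac N\tau\log\frac{4N}\delta},\qquad
\Delta=\sqrt{\frac T2\log\frac{2(K+1)}\delta}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:tau}, $\Online(\tau)$ never exceeds a stock, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg\le\frac\tau c+12\,T\epsilon+\frac{2\Delta}c.
\end{equation}
In particular, for fixed $c$, a length $\tau$ of order $\tau_0=(TRB)^{2/3}N^{1/3}$ gives regret $\tilde O((TRB)^{2/3}N^{1/3})$, and a length of order $(TR)^{2/3}N^{1/3}$ gives regret $\tilde O((TR)^{2/3}N^{1/3})$.
\end{theorem}

\begin{assumption}\label{ass:tau}
We have $\tau<Tc(k)$ for all $k\in\KKK$.
\end{assumption}

As in \cite{CS17}, the definition of the policy presupposes that singletons may be offered and that $\tau\le T$ is a positive multiple of $N$.

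\begin{algorithm}[ht]
\caption{$\Online(\tau)$, from \cite{CS17}}\label{alg:online}
\begin{algorithmic}[1]
\State Offer each singleton $\{i\}$ for $m=\tau/N$ periods, and let $n(i)$ be the number of its sales.
\State Let $\hat v(i)$ maximize the likelihood $\bigl(\frac v{1+v}\bigr)^{n(i)}\bigl(\frac1{1+v}\bigr)^{m-n(i)}$ over $v\in[1/R,R]$.
\State Compute an optimal extreme point $\hat y$ of LP$(\hat v)$.
\State In periods $\tau+1,\dots,T$, draw $S_t$ from $\hat y$. Once a resource is used up, \Abort: offer $\emptyset$ from then on.
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with the original bound.} Under a stronger assumption, Theorem~4.1 of \cite{CS17} states the bound
\begin{equation}\label{eq:original}
\tau+O\left(TRB\sqrt{\frac N\tau\log\frac N\delta}\right)+O\left(\sqrt{T\log\frac{K+1}\delta}\right),
\end{equation}
where the hidden constants are of order $1/c$ (see Appendix~B.4 there). The last two terms of (\ref{eq:main}) lie within those of (\ref{eq:original}), and the middle one saves a factor of order $B/c$. If $\tau=O(\tau_0)$, then $\tau=O(TRB\sqrt{N/\tau})$, so $\tau/c$ is absorbed as well and (\ref{eq:original}) follows exactly as printed. This covers both lengths used in \cite{CS17}, namely $\tau_0$ and $T^{2/3}$. For longer learning phases we obtain (\ref{eq:original}) with $\tau/c$ in place of $\tau$. In that range the printed coefficient $1$ is false, and order $1/c$ is best possible (Appendix~\ref{app:discussion}).

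\textbf{A $\tilde O(\sqrt T)$ regret policy.} Theorem~4.3 of \cite{CS17} asserts that some UCB policy has regret $O(\sqrt T R^3B^{5/2}N\log\frac{TNK}\delta)$, again with a hidden factor $1/c$. It follows from the next statement, proved in Appendix~\ref{app:ucb}.

\begin{theorem}\label{thm:ucb}
There is a UCB policy that never exceeds a stock and, with probability at least $1-\delta$, has regret $O\bigl(c^{-1}R^2\sqrt{NT}\log\frac{2TNK}\delta\bigr)$, with an absolute hidden constant.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
No resource runs out during learning, by Assumption~\ref{ass:tau}. Afterwards, each stock is an integer that falls by at most one per period, and sales stop when one of them reaches zero. Hence no stock is exceeded.

\textbf{Accounting for the stop.} Let $\sigma$ be the first period at whose end some resource is used up, with $\sigma=T$ if there is none.

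\begin{lemma}\label{lem:account}
Consider any policy that offers $\emptyset$ after period $\sigma$, and an integer $\tau\ge0$ such that $\sigma\ge\tau$ always. The following holds with probability at least $1-\delta/2$. Whenever numbers $e_t\ge0$ satisfy
\begin{equation}\label{eq:rates}
r(y_t|v^*)\ge\Opt-e_t,\qquad a_k(y_t|v^*)\le(1+e_t)\,c(k)\qquad(\tau<t\le\sigma,\ k\in\KKK),
\end{equation}
we have $\Reg\le\tau/c+2E+2\Delta/c$, where $E=\sum_{\tau<t\le\sigma}e_t$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:azuma} over all $T$ periods to the $K+1$ sequences $r(I_t)$ and $a_k(I_t)$. Their conditional means vanish for $t>\sigma$. So with probability at least $1-\delta/2$,
\[
\sum_{t\le T}r(I_t)\ge\sum_{t\le\sigma}r(y_t|v^*)-\Delta,\qquad
\sum_{t\le T}a_k(I_t)\le\sum_{t\le\sigma}a_k(y_t|v^*)+\Delta\quad\text{for all }k.
\]
If $\sigma<T$, some resource $k$ is used up, and its inequality gives
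\[
Tc(k)\le\tau+(\sigma-\tau+E)\,c(k)+\Delta.
\]
Dividing by $c(k)$ yields $T-(\sigma-\tau)\le E+(\tau+\Delta)/c$. This also holds if $\sigma=T$, since $c\le1$. The revenue is at least $(\sigma-\tau)\Opt-E-\Delta$, and $\Opt\le1$. Therefore
\[
\Reg\le T-(\sigma-\tau)+E+\Delta\le\tau/c+2E+2\Delta/c.\qedhere
\]
\end{proof}

\textbf{Bounding the errors $e_t$.} Two lemmas, proved in Appendix~\ref{app:lemmas}, supply (\ref{eq:rates}) for $\Online(\tau)$.

\begin{lemma}\label{lem:estimate}
With probability at least $1-\delta/2$, we have $e^{-\epsilon}\le\hat v(i)/v^*(i)\le e^\epsilon$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:lp}
On that event, $r(\hat y|v^*)\ge e^{-6\epsilon}\Opt$ and $a_k(\hat y|v^*)\le e^{2\epsilon}c(k)$ for all $k$.
\end{lemma}

We may assume $\epsilon\le1/12$, since otherwise (\ref{eq:main}) follows from $\Reg\le T$. Then $e^{2\epsilon}\le1+6\epsilon$ and $e^{-6\epsilon}\ge1-6\epsilon$. As $y_t=\hat y$ for $\tau<t\le\sigma$, condition (\ref{eq:rates}) holds with $e_t=6\epsilon$ on the event of Lemma~\ref{lem:estimate}. Now $E\le6T\epsilon$, and Lemma~\ref{lem:account} with a union bound gives (\ref{eq:main}). The two particular rates follow by substitution. \qed

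\section{Conclusion and Future Directions}
The regret of $\Online(\tau)$ is controlled by the relative error of $N$ sample frequencies and by one equation for the exhausted resource. The resulting bound does not depend on the family of assortments. We have not optimized the dependence on $R$. It would also be interesting to find an equally short analysis of a computationally efficient $\tilde O(\sqrt T)$ policy.

\appendix
\section{A Discussion on Assumption \ref{ass:tau} and the Term $\tau/c$}\label{app:discussion}
Assumption~4.2 of \cite{CS17} has two parts. The first is $\tau\sqrt{\log(4NK/\delta)}\le Tc(k)$ for all $k$, which implies Assumption~\ref{ass:tau} because $\log4>1$. The second asks that $\epsilon$ be small relative to every $c(k)$, and we do not need it.

The next example shows that learning can cost order $\tau/c$. It is not used in the proofs of the theorems.

\begin{claim}
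For every integer $d\ge1$ there is an instance with $c=1/(2d)$ such that, for all positive multiples $T,\tau$ of $2d$ with $\tau<Tc$, the policy $\Online(\tau)$ has $\Reg\ge\tau/(8c)$ with probability at least $1/2$.
\end{claim}

\begin{proof}
Take $N=2d$, $K=d$, $v^*\equiv1$ and $c(k)=1/(2d)$, and allow the assortments of size at most one. Product $i\le d$ earns $1$ and uses only resource $i$. Product $i>d$ earns $0$ and uses all $d$ resources. The uniform distribution on $\{1\},\dots,\{d\}$ is feasible for LP$(v^*)$, so $T\,\Opt\ge T/2$.

Let $Z$ count the sales of products $i>d$ during learning. The total stock is $T/2$, these sales use $dZ$ units of it, and each unit of revenue uses one more. Hence $\Reg\ge dZ$. Since $Z$ is binomial with parameters $\tau/2$ and $1/2$, symmetry gives $Z\ge\tau/4$ with probability at least $1/2$.
\end{proof}

Fix $d=8$, $R=2$ and $\delta=1/4$, so that $\Reg\ge2\tau$ with probability at least $1/2$. Whenever $\tau/T^{2/3}\to\infty$, the expression (\ref{eq:original}) is $\tau+o(\tau)$, even if its constants depend on the instance, and so it is not a valid bound. For example, $T=j^4$ and $\tau=j^3$, with $j$ a large multiple of $16$, satisfy both parts of the original assumption. The slip is in the last inequality of Appendix~B.5 of \cite{CS17}. It requires their cutoff $\rho$ to satisfy $\rho\,c(k)\ge(1-c(k))\tau$, which the definition of $\rho$ does not ensure.

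\section{Proofs for the Lemmas in Section \ref{sec:proof}}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:estimate}}
Fix $i$. The map $v\mapsto p=v/(1+v)$ sends $[1/R,R]$ onto $J=[\frac1{1+R},\frac R{1+R}]$. Let $p^*$ and $\hat p$ be the images of $v^*(i)$ and $\hat v(i)$. The likelihood $p^{n(i)}(1-p)^{m-n(i)}$ increases up to $p=n(i)/m$ and decreases afterwards, so $\hat p$ is the point of $J$ nearest to $n(i)/m$. Since $p^*\in J$ and $n(i)$ is binomial with parameters $m$ and $p^*$, Theorem~\ref{thm:azuma} gives
\[
|\hat p-p^*|\le|n(i)/m-p^*|\le\epsilon/(4R)
\]
with probability at least $1-\delta/(2N)$. On $J$, both $p$ and $1-p$ are at least $1/(2R)$. Hence
\[
\frac{\hat v(i)}{v^*(i)}=\frac{\hat p}{p^*}\cdot\frac{1-p^*}{1-\hat p}\le\Bigl(1+\frac\epsilon2\Bigr)^2\le e^\epsilon,
\]
and likewise for the reciprocal. A union bound over $i$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:lp}}
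Put $\lambda=e^{-2\epsilon}$. Passing from $v^*$ to $\hat v$ multiplies the numerator and the denominator of each $\varphi(i,S|\cdot)$ by factors in $[e^{-\epsilon},e^\epsilon]$. Taking nonnegative combinations, we get
\[
\lambda\,b(y|v^*)\le b(y|\hat v)\le\lambda^{-1}b(y|v^*)\qquad\text{for all $y$ and $b$}.
\]
In particular, $a_k(\hat y|v^*)\le\lambda^{-1}a_k(\hat y|\hat v)\le\lambda^{-1}c(k)$. Next, let $y'$ follow $y^*$ with probability $\lambda$ and offer $\emptyset$ otherwise. It is feasible for LP$(\hat v)$, because $a_k(y'|\hat v)=\lambda\,a_k(y^*|\hat v)\le a_k(y^*|v^*)\le c(k)$. By the optimality of $\hat y$,
\[
r(\hat y|v^*)\ge\lambda\,r(\hat y|\hat v)\ge\lambda\,r(y'|\hat v)=\lambda^2r(y^*|\hat v)\ge\lambda^3\Opt.
\]
This proves the Lemma. \qed

\section{An Online Algorithm with $\tilde O(\sqrt T)$ Regret}\label{app:ucb}
The policy below differs from the UCB policy of \cite{CS17}: it has no warm start, no joint likelihood and no tightening of the stocks. We make no claim about its computational efficiency.

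Call period $s$ a \emph{trial} of product $i$ if $i\in S_s$ and $I_s\in\{i,0\}$. Let $m_t(i)$ and $n_t(i)$ count the trials and the sales of $i$ before period $t$, so that $n_t(i)\le m_t(i)$. With $L=\log(8NT/\delta)$, define
\[
V_t=\Bigl\{v\in[1/R,R]^N:\ \Bigl|n_t(i)-m_t(i)\tfrac{v(i)}{1+v(i)}\Bigr|\le\sqrt{m_t(i)L/2}\ \text{ for all }i\Bigr\}.
\]
If this set is empty, take $V_t=[1/R,R]^N$. In period $t$, the policy uses a distribution $y_t$ that solves
\begin{equation}\label{eq:ucblp}
\max_y\ \sum_{S}y(S)\max_{v\in V_t}r(S|v)\qquad\text{s.t.}\qquad\sum_Sy(S)\min_{v\in V_t}a_k(S|v)\le c(k)\quad\text{for all }k.
\end{equation}
It offers $\emptyset$ once a resource is used up, so it never exceeds a stock. We prove Theorem~\ref{thm:ucb} by applying Lemma~\ref{lem:account} with $\tau=0$.

\textbf{The sets $V_t$ contain $v^*$.} Given the history, the assortment, and the fact that the current period is a trial of $i$, product $i$ is sold with probability $v^*(i)/(1+v^*(i))$. The outcomes of successive trials of $i$, continued by independent coins after the last trial, are therefore independent Bernoulli variables with this mean. Apply Theorem~\ref{thm:azuma} to the first $m$ of them, for each $i$ and each $m\le T$. With probability at least $1-2NTe^{-L}=1-\delta/4$, we get $v^*\in V_t$ for all $t$.

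\textbf{Bounding the errors $e_t$.} Suppose $v^*\in V_t$. Put $u_t(i)=(1+n_t(i))^{-1/2}$ and $u_t(0)=0$. Take $v\in V_t$, and let $p,p^*$ be the images of $v(i),v^*(i)$ under $x\mapsto x/(1+x)$. Then $|p-p^*|\le2\sqrt L\,u_t(i)$. Indeed, this is trivial if $m_t(i)=0$; otherwise $|p-p^*|\le\sqrt{2L/m_t(i)}$ and $2m_t(i)\ge1+n_t(i)$. Consequently,
\[
\Bigl|\frac{v(i)}{v^*(i)}-1\Bigr|=\frac{|p-p^*|}{p^*(1-p)}\le G\,u_t(i),\qquad\text{where }G=8R^2\sqrt L.
\]
Let $b$ be $r$ or $a_k$, and write $\beta=b(S|v)\in[0,1]$. The MNL formula gives $\sum_{i\in S}v(i)(b(i)-\beta)=\beta$. Subtract $\sum_{i\in S}v^*(i)(b(i)-\beta)$ from both sides and divide by $1+\sum_{i\in S}v^*(i)$ to obtain
\[
\sum_{i\in S}\varphi(i,S|v^*)\Bigl(\frac{v(i)}{v^*(i)}-1\Bigr)(b(i)-\beta)=\beta-b(S|v^*).
\]
Thus $|b(S|v)-b(S|v^*)|\le G\,u_t(S|v^*)$ for all $S\in\SSS$ and $v\in V_t$. Since $v^*\in V_t$, the distribution $y^*$ is feasible for (\ref{eq:ucblp}) with value at least $\Opt$. Hence, for $t\le\sigma$,
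\[
r(y_t|v^*)\ge\Opt-G\,u_t(y_t|v^*),\qquad a_k(y_t|v^*)\le c(k)+G\,u_t(y_t|v^*).
\]
So (\ref{eq:rates}) holds with $e_t=G\,u_t(y_t|v^*)/c$.

\textbf{Summing the errors.} The $j$th sale of a product contributes $j^{-1/2}$ to $\sum_tu_t(I_t)$. There are at most $T$ sales, so the Cauchy--Schwarz inequality gives
\[
\sum_{t\le T}u_t(I_t)\le2\sum_{i\in\NNN}\sqrt{n_{T+1}(i)}\le2\sqrt{NT}.
\]
The conditional mean of $u_t(I_t)\in[0,1]$ is $u_t(y_t|v^*)$. By Theorem~\ref{thm:azuma}, we have $\sum_tu_t(y_t|v^*)\le2\sqrt{NT}+\Delta$, except with probability at most $\delta/(2(K+1))\le\delta/4$. Lemma~\ref{lem:account} and a union bound now show that, with probability at least $1-\delta$,
\[
\Reg\le\frac2c\Bigl(8R^2\sqrt L\,\bigl(2\sqrt{NT}+\Delta\bigr)+\Delta\Bigr).
\]
This proves Theorem~\ref{thm:ucb}. \qed

\end{document}
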